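# A Short Proof of the Iteration Complexity of Smoothed Proximal Linear Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed proximal linear descent ascent (smoothed PLDA) is a method for minimax problems that are nonsmooth and composite in the minimization variable. Li, Zhu and So showed that it reaches an $\epsilon$-game stationary point in $\mathcal O(\epsilon^{-4})$ iterations when the objective is concave in the maximization variable. Under a one-sided Kurdyka–Łojasiewicz condition with exponent $\theta$, their bound improves to $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$. We give a short, self-contained proof of this theorem for all the parameters it allows. The proof compares function values at two test points. It dispenses with the primal and dual error bounds, the smoothness of the dual function, and the minimax theorem on which the original argument rests.

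## 1. Introduction

Robust and adversarial learning lead to minimax problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y), \tag{1.1}$$

in which $F$ is nonconvex in $x$. Throughout, $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^d$ are nonempty closed convex sets, and $\mathcal Y$ is bounded.

For smooth $F$ that is concave in $y$, Zhang, Xiao, Sun and Luo [11] obtained the complexity $\mathcal O(\epsilon^{-4})$ by adding a slowly moving proximal center to gradient descent ascent. Their method, smoothed GDA, and its potential function build on [10]. The same potential gives $\mathcal O(\epsilon^{-2})$ under the Polyak–Łojasiewicz condition [9]. Li, Zhu and So [6] treated nonsmooth composite objectives by using a proximal linear step in $x$. Their main result [6, Theorem 3.5] covers both concave problems and problems with a Kurdyka–Łojasiewicz (KŁ) exponent $\theta\in(0,1)$.

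The proof in [6] is built on two error bounds. The primal one bounds the distance to a regularized minimizer by the length of the primal step. The dual one bounds the distance between two such minimizers by the length of a virtual dual step. The journal version [7] adds nonconcave KŁ problems and keeps both bounds. Related analyses have been given for a doubly smoothed method [12] and a variance-reduced method [4]. For smooth problems, [5] avoids the concluding two-phase argument by perturbing the algorithm. This leaves the following question: **Can the theorem be proved, for the same algorithm and parameters, without the error bounds?**

We show that it can. We keep the potential function of [10, 11] and change the way its decrease is proved, in three places.

First, we evaluate the potential *after* the primal step. The primal error is then paid for by the descent in the next primal step, so it never has to be compared with a step length.

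Second, the potential contains two optimal values, and we bound their changes by substituting test points. For the Moreau envelope we average the values at two points, with weights $1-3\beta$ and $3\beta$, where $\beta$ is the step size of the proximal center. This makes the squared distance between the two minimizers appear with a *favorable* sign. In [6] the corresponding term has the unfavorable sign, which is why the dual error bound is needed there.

Third, the only loss left is $6\beta$ times a gap $\max_{y'}F(u,y')-F(u,y)$. This is the quantity that concavity and the KŁ inequality control directly, so a single summation gives all the rates. Table 1 compares the two proofs.

**Table 1:** Ingredients of the two proofs. Numbers in the middle column refer to [6].

| Task | Proof in [6] | This paper |
|---|---|---|
| Primal step | Error bound (Prop. 3.1), using [2, Thm. 3.4] | One point on a segment |
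| Change of the optimal values | Three Lipschitz estimates for minimizers, smoothness of the dual function, Sion's theorem (Lemmas 2, 3, 5, 6) | Two test points |
| Concavity and KŁ | Two dual error bounds along a virtual step (Lemma 7, Prop. 3.3) | Applied directly to the gap |
| Rates | Two phases, and a separate summation for $\theta\le\frac12$ | One summation |

Several devices we use are known. Testing a proximal step along a segment toward the minimizer is standard in composite optimization [8]. So is bounding a Moreau envelope by substituting the previous proximal point [1]. The gap at a regularized minimizer occurs inside the proof of the dual error bound in [6], and concavity is treated as the KŁ case $\theta=1$ in [4].

## 2. Preliminaries

We begin with the setting. Let $D:=\operatorname{diam}(\mathcal Y)$, let $N_{\mathcal Y}(y)=\partial\iota_{\mathcal Y}(y)$ be the normal cone of $\mathcal Y$ at $y$, and put

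$$f(x):=\max_{y\in\mathcal Y}F(x,y),\qquad R(x,y):=\operatorname{dist}\big(0,-\nabla_yF(x,y)+N_{\mathcal Y}(y)\big).$$

**Assumption 2.1 (Problem setup)** *The following conditions are always in force, with $L=L_hL_c>0$.*

(a) *For each $y\in\mathcal Y$ we have $F(\cdot,y)=h_y\circ c_y$. The function $h_y:\mathbb R^m\to\mathbb R$ is convex and $L_h$-Lipschitz. The map $c_y:\mathbb R^n\to\mathbb R^m$ is $C^1$, and its Jacobian is $L_c$-Lipschitz on $\mathcal X$.*

(b) *$F$ is continuously differentiable in $y$, and $\nabla_yF$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.*

(c) *$f_*:=\inf_{\mathcal X}f>-\infty$.*

Condition (c) is implicit in [6], where it enters Appendix E as the constant $\underline\Phi$. It cannot be dropped, as $F(x,y)=x$ on $\mathcal X=\mathbb R$ shows. Concavity in $y$ is a standing assumption in [6]. We impose it only where we use it.

**Assumption 2.2 (KŁ property with exponent $\theta$)** *There are $\mu>0$ and $\theta\in(0,1]$ such that*

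$$\mu\big(f(x)-F(x,y)\big)^\theta\le R(x,y)\qquad\text{for all }(x,y)\in\mathcal X\times\mathcal Y.$$

For $r>L$, let $x_r(y,z)$ be the minimizer of $F(\cdot,y)+\frac r2\|\cdot-z\|^2$ over $\mathcal X$.

**Definition 2.3 (Game stationarity)** *A pair $(x,y)\in\mathcal X\times\mathcal Y$ is $\epsilon$-game stationary if*

$$r\|x-x_r(y,x)\|\le\epsilon\qquad\text{and}\qquad R(x,y)\le\epsilon.$$

This is the definition in [6], where the first quantity is written $\|\nabla_xd_r(y,x)\|$.

## 3. Convergence Analysis of Smoothed PLDA

This section states the algorithm, three estimates and the theorem. The proofs are in the appendix. Denote the convex model of $F(\cdot,y)$ at $x$ by

$$\ell_{x,y}(w):=h_y\big(c_y(x)+\nabla c_y(x)^\top(w-x)\big).$$

**Algorithm 1: Smoothed PLDA [6].** Given $x^0\in\mathcal X$, $y^0\in\mathcal Y$ and $z^0\in\mathbb R^n$, set for $k=0,1,\dots$

$$\begin{aligned}
x^{k+1}&:=\operatorname*{argmin}_{w\in\mathcal X}\Big\{\ell_{x^k,y^k}(w)+\tfrac\lambda2\|w-x^k\|^2+\tfrac r2\|w-z^k\|^2\Big\},\\
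y^{k+1}&:=\operatorname{proj}_{\mathcal Y}\big(y^k+\alpha\nabla_yF(x^{k+1},y^k)\big),\\
z^{k+1}&:=z^k+\beta(x^{k+1}-z^k).
\end{aligned}$$

From now on the parameters satisfy

$$r\ge3L,\qquad\lambda\ge L,\qquad0<\alpha\le\frac{r-L}{6L(r+\lambda)},\qquad0<\beta\le\frac1{28}. \tag{3.1}$$

This range contains the one in [6] (Remark 3.5). Define two functions on $\mathcal X$,

$$\phi_k:=F(\cdot,y^k)+\tfrac r2\|\cdot-z^k\|^2,\qquad\psi_k:=f+\tfrac r2\|\cdot-z^k\|^2,$$

and let $u^k$ and $v^k$ be their respective minimizers. The potential is

$$\Phi_k:=\phi_k(x^{k+1})-2\min\phi_k+2\min\psi_k.$$

It is the function used in [6, 11], evaluated at $(x^{k+1},y^k,z^k)$ instead of $(x^k,y^k,z^k)$. Since $\phi_k\le\psi_k$, we have

$$\Phi_k\ge2\min\psi_k-\min\phi_k\ge\min\psi_k\ge f_*. \tag{3.2}$$

The first estimate is all that we need to know about the primal update.

**Proposition 3.1 (Primal descent)** *For every $k\ge0$,*

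$$\phi_k(x^k)-\phi_k(x^{k+1})\ge6\alpha L^2\|x^k-u^k\|^2.$$

We describe iteration $k$ by two residuals and a gap:

$$\begin{aligned}
\rho_k&:=L\|x^{k+1}-u^{k+1}\|+\tfrac7{6\alpha}\|y^{k+1}-y^k\|,\\
s_k&:=\|x^{k+1}-z^k\|,\\
g_k&:=f(u^{k+1})-F(u^{k+1},y^{k+1}).
\end{aligned}$$

The next estimate is the main step. It uses neither concavity nor the KŁ property.

**Proposition 3.2 (Sufficient decrease up to the gap)** *For every $k\ge0$,*

$$\Phi_k-\Phi_{k+1}\ge\frac{3\alpha}8\rho_k^2+\frac{r\beta}3s_k^2-6\beta g_k.$$

The residuals control both stationarity measures. They also control $R$ at the point where the gap is taken.

**Proposition 3.3 (Residual bounds)** *For every $k\ge0$,*

$$R(x^{k+1},y^{k+1})\le\rho_k,\qquad R(u^{k+1},y^{k+1})\le\rho_k,\qquad\|x^{k+1}-x_r(y^{k+1},x^{k+1})\|\le\frac{\rho_k}L+\frac32s_k.$$

Under Assumption 2.2 we therefore have $g_k\le(\rho_k/\mu)^{1/\theta}$, and summing Proposition 3.2 leads to the theorem.

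**Theorem 3.4** *Suppose that Assumption 2.1 and (3.1) hold. Let $K\ge1$ be an integer, and assume one of the following.*

(a) *$F(x,\cdot)$ is concave for all $x\in\mathcal X$, and $\beta\le K^{-1/2}$.*

(b) *Assumption 2.2 holds with $\theta\in(\frac12,1)$, and $\beta\le K^{-\frac{2\theta-1}{2\theta}}$.*

(c) *Assumption 2.2 holds with $\theta\in(0,\frac12]$, and $\beta\le\frac{D^2}{24\alpha}\big(\frac{\alpha\mu}D\big)^{1/\theta}$ (no condition if $D=0$).*

*Then for some $k\in\{1,\dots,K\}$ the pair $(x^{k+1},y^{k+1})$ is $C/\sqrt{\beta K}$-game stationary, where $C$ depends on neither $\beta$ nor $K$. In particular, when $\beta$ has the order of its upper bound, the accuracy is $\mathcal O(K^{-1/4})$ in case (a), $\mathcal O(K^{-1/(4\theta)})$ in case (b), and $\mathcal O(K^{-1/2})$ in case (c).*

**Remark 3.5** Theorem 3.4 contains [6, Theorem 3.5], as we now check.

(i) That theorem assumes $r\ge3L$, $\lambda\ge L$ and $\beta\le\frac1{28}$, together with a further upper bound on $\beta$ that we do not need. It also assumes $\alpha\le\min\{\frac1{10L},\frac1{4L\zeta^2}\}$, where

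$$\zeta=\Big(1+\frac{2(\lambda+L)}{r-L}\Big)\Big(1+\sqrt{\frac{2L}{\lambda+L}}\Big)\ge\frac{r+\lambda}{r-L}.$$

A minimum is at most the geometric mean, so $\alpha\le1/(\sqrt{40}\,L\zeta)$ and (3.1) follows.

(ii) The conditions on $\beta$ in (a) and (b) are those of [6]. For $\theta\le\frac12$, [6] requires $\beta\le D^{2-1/\theta}/(448\alpha r\omega^2)$, where

$$\omega^2=\frac2{r-L}\left(\frac{1+\alpha L\big(1+\frac{2(r+L)}{r-L}\big)}{\alpha\mu}\right)^{1/\theta}\ge\frac2r(\alpha\mu)^{-1/\theta}.$$

This implies the condition in (c), even with $896$ in place of $24$.

(iii) The statement in [6] lists only upper bounds on $\beta$, but its proof takes $\beta$ of the order of those bounds, as we do. This reading is necessary. Take $F(x,y)=\frac L2x^2$ on $\mathcal X=\mathbb R$, with $h_y$ the identity and $x^0=z^0=1$. Then $x^{k+1}=((\lambda-L)x^k+rz^k)/(\lambda+r)$, which stays at least $r/(r+L)\ge\frac34$ if $\beta=0$. For any $K$, a sufficiently small $\beta>0$ therefore keeps $x^1,\dots,x^{K+1}$ above $\frac12$, while the primal stationarity measure is $\frac{rL}{r+L}|x|$.

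**Remark 3.6** Cases (b) and (c) do not use concavity, so they include the nonconcave rates of [7]. The rates in [7] for $\theta=0$ and for optimization stationarity take a few more lines, given at the end of Appendix E.

## 4. Conclusion and Future Directions

The complexity bounds for smoothed PLDA all follow from one decrease inequality, proved by comparing function values. The primal update enters only through Proposition 3.1, so any inexact step that achieves the same descent has the same guarantees. It would be useful to know whether the two-point comparison also shortens the analyses of the doubly smoothed and stochastic methods in [4, 12].

## Appendix A. Organization of the Appendix

This appendix fixes notation and proves two standard facts; for the first, see also [3]. Appendices B, C and D prove Propositions 3.1, 3.2 and 3.3. Appendix E proves the theorem.

### A.1. Notation

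Put $\sigma:=r-L$ and $t:=\sigma/(r+\lambda)$. By (3.1),

$$\sigma\ge2L,\qquad\sigma\ge\tfrac23r,\qquad6\alpha L\le t<1. \tag{A.1}$$

The optimality condition for the projection in Algorithm 1 is

$$\nu^k:=\nabla_yF(x^{k+1},y^k)-\tfrac1\alpha(y^{k+1}-y^k)\in N_{\mathcal Y}(y^{k+1}). \tag{A.2}$$

### A.2. Useful Facts

**Fact A.1** *For $x,w\in\mathcal X$ and $y\in\mathcal Y$,*

$$|F(w,y)-\ell_{x,y}(w)|\le\tfrac L2\|w-x\|^2. \tag{A.3}$$

*For every $z\in\mathbb R^n$, the function $\phi=F(\cdot,y)+\frac r2\|\cdot-z\|^2$ is $\sigma$-strongly convex on $\mathcal X$. In particular, it has a unique minimizer $u$ there, and*

$$\phi(w)\ge\phi(u)+\tfrac\sigma2\|w-u\|^2\qquad\text{for all }w\in\mathcal X. \tag{A.4}$$

**Proof** The linearization error of $c_y$ is at most $\frac{L_c}2\|w-x\|^2$, and $h_y$ is $L_h$-Lipschitz. This gives (A.3). Now let $x=(1-\tau)w+\tau w'$ with $w,w'\in\mathcal X$ and $\tau\in[0,1]$. By convexity of $\ell_{x,y}$ and (A.3),

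$$F(x,y)=\ell_{x,y}(x)\le(1-\tau)F(w,y)+\tau F(w',y)+\tfrac L2\tau(1-\tau)\|w-w'\|^2.$$

Adding the $r$-strongly convex quadratic gives $\sigma$-strong convexity. ∎

The function $\psi_k$ is a finite supremum of such functions. It is thus lower semicontinuous and strongly convex, so $v^k$ is also well defined.

**Fact A.2** *For $(x,y)\in\mathcal X\times\mathcal Y$,*

$$f(x)-F(x,y)\le D\,R(x,y)+\tfrac L2D^2.$$

*The last term can be omitted if $F(x,\cdot)$ is concave.*

**Proof** For $y'\in\mathcal Y$ and $\nu\in N_{\mathcal Y}(y)$ we have $\langle\nu,y'-y\rangle\le0$. Hence

$$F(x,y')-F(x,y)\le\langle\nabla_yF(x,y)-\nu,\,y'-y\rangle+\tfrac L2\|y'-y\|^2,$$

and under concavity this holds without the quadratic term. Use $\|y'-y\|\le D$, then maximize over $y'$ and minimize over $\nu$. ∎

## Appendix B. Proof of Proposition 3.1: Primal Descent

By (A.3) and $\lambda\ge L$, the function minimized by $x^{k+1}$ lies between $\phi_k$ and $\phi_k+\frac{\lambda+L}2\|\cdot-x^k\|^2$ on $\mathcal X$. Compare $x^{k+1}$ with $w=x^k+t(u^k-x^k)$ and use strong convexity:

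$$\begin{aligned}
\phi_k(x^{k+1})&\le\phi_k(w)+\tfrac{\lambda+L}2t^2\|x^k-u^k\|^2\\
&\le(1-t)\phi_k(x^k)+t\phi_k(u^k)+\tfrac t2\big[(\lambda+L)t-\sigma(1-t)\big]\|x^k-u^k\|^2.
\end{aligned}$$

The bracket equals $(\lambda+r)t-\sigma=0$. By (A.4) and (A.1),

$$\phi_k(x^k)-\phi_k(x^{k+1})\ge t\big(\phi_k(x^k)-\phi_k(u^k)\big)\ge\tfrac{t\sigma}2\|x^k-u^k\|^2\ge6\alpha L^2\|x^k-u^k\|^2.\qquad∎$$

## Appendix C. Proof of Proposition 3.2: Sufficient Decrease

Write $x=x^{k+1}$, $u=u^{k+1}$, $v=v^k$, $e=\|x-u\|$ and $b=\|y^{k+1}-y^k\|$. The two test points are $u$ and $v$. The updates of $y$ and $z$ give

$$\phi_{k+1}=\phi_k+\delta-q,\qquad\psi_{k+1}=\psi_k-q,$$

where

$$\delta(w):=F(w,y^{k+1})-F(w,y^k),\qquad q(w):=\tfrac r2\|w-z^k\|^2-\tfrac r2\|w-z^{k+1}\|^2.$$

We can write $\delta(w)=\int_0^1\langle\nabla_yF(w,y^k+\tau(y^{k+1}-y^k)),\,y^{k+1}-y^k\rangle\,d\tau$. Also, (A.2) gives $\langle\nabla_yF(x,y^k),y^{k+1}-y^k\rangle\ge b^2/\alpha$. Since $\nabla_yF$ is $L$-Lipschitz and $\alpha L\le\frac16$, it follows that

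$$|\delta(u)-\delta(x)|\le Lbe,\qquad\delta(x)\ge\Big(\frac1\alpha-\frac L2\Big)b^2\ge\frac{11}{12\alpha}b^2. \tag{C.1}$$

The function $q$ is affine with gradient $r\beta(x-z^k)$, and $x-z^{k+1}=(1-\beta)(x-z^k)$. Thus

$$|q(u)-q(v)|\le r\beta s_k\|u-v\|,\qquad q(x)=r\beta\Big(1-\frac\beta2\Big)s_k^2. \tag{C.2}$$

We now bound the change in each term of the potential. Proposition 3.1 at index $k+1$ gives

$$\phi_k(x^{k+1})-\phi_{k+1}(x^{k+2})\ge q(x)-\delta(x)+6\alpha L^2e^2. \tag{C.3}$$

Testing $\phi_k$ at $u$ gives

$$\min\phi_{k+1}-\min\phi_k\ge\phi_{k+1}(u)-\phi_k(u)=\delta(u)-q(u). \tag{C.4}$$

For the last term, use (A.4) for $\phi_{k+1}$, together with $\phi_{k+1}\le\psi_{k+1}$ and $\frac\sigma2\ge\frac r3$:

$$\psi_{k+1}(u)=\phi_{k+1}(u)+g_k\le\psi_{k+1}(v)-\tfrac r3\|u-v\|^2+g_k.$$

Since $\min\psi_{k+1}\le(1-3\beta)\psi_{k+1}(v)+3\beta\psi_{k+1}(u)$ and $\psi_{k+1}(v)=\min\psi_k-q(v)$, we obtain

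$$\min\psi_k-\min\psi_{k+1}\ge q(v)+r\beta\|u-v\|^2-3\beta g_k. \tag{C.5}$$

Adding (C.3), twice (C.4) and twice (C.5) yields

$$\Phi_k-\Phi_{k+1}\ge\underbrace{6\alpha L^2e^2+2\delta(u)-\delta(x)}_{A}+\underbrace{q(x)+2q(v)-2q(u)+2r\beta\|u-v\|^2}_{B}-6\beta g_k.$$

By (C.1) and $2Lbe\le3\alpha L^2e^2+\frac1{3\alpha}b^2$,

$$A\ge6\alpha L^2e^2-2Lbe+\frac{11}{12\alpha}b^2\ge3\alpha L^2e^2+\frac7{12\alpha}b^2\ge\frac{3\alpha}8\rho_k^2.$$

The last step is the Cauchy–Schwarz inequality

$$\rho_k^2=\Big(Le+\frac{7b}{6\alpha}\Big)^2\le\Big(\frac1{3\alpha}+\frac7{3\alpha}\Big)\Big(3\alpha L^2e^2+\frac7{12\alpha}b^2\Big).$$

By (C.2) and completing the square,

$$B\ge r\beta\Big[\Big(1-\frac\beta2\Big)s_k^2-2s_k\|u-v\|+2\|u-v\|^2\Big]\ge\frac{1-\beta}2r\beta s_k^2\ge\frac{r\beta}3s_k^2.\qquad∎$$

## Appendix D. Proof of Proposition 3.3: Residual Bounds

Keep the abbreviations $x,u,e,b$ of Appendix C. For $w\in\{x,u\}$, (A.2) gives

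$$R(w,y^{k+1})\le\|\nu^k-\nabla_yF(w,y^{k+1})\|\le\frac b\alpha+L\big(b+\|w-x\|\big)\le\rho_k.$$

Next let $\hat x=x_r(y^{k+1},x)$, and recall that $u=x_r(y^{k+1},z^{k+1})$. Apply (A.4) to each of these two minimization problems, at the minimizer of the other, and add. The values of $F$ cancel, leaving

$$\sigma\|\hat x-u\|^2\le r\langle\hat x-u,\,x-z^{k+1}\rangle\le rs_k\|\hat x-u\|.$$

Hence $\|x-\hat x\|\le e+\frac r\sigma s_k\le\frac{\rho_k}L+\frac32s_k$. ∎

## Appendix E. Proof of Theorem 3.4

We claim that there is a constant $C_0\ge0$, independent of $\beta$ and $K$, such that

$$6\beta g_k\le\frac\alpha4\rho_k^2+\frac{C_0}K\qquad\text{for all }k\ge0. \tag{E.1}$$

If $D=0$, then $g_k=0$ and the claim is trivial, so let $D>0$. In case (a), Fact A.2 shows that Assumption 2.2 holds with $\theta=1$ and $\mu=1/D$. In all three cases, Proposition 3.3 then gives $g_k\le(\rho_k/\mu)^{1/\theta}$.

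*Cases (a) and (b).* Young's inequality with exponents $2\theta$ and $\frac{2\theta}{2\theta-1}$ gives

$$6\beta\Big(\frac{\rho_k}\mu\Big)^{1/\theta}\le\frac\alpha4\rho_k^2+C_0\beta^{\frac{2\theta}{2\theta-1}},\qquad C_0:=\Big(\frac{4\cdot6^{2\theta}}{\alpha\mu^2}\Big)^{\frac1{2\theta-1}}.$$

By hypothesis $\beta^{\frac{2\theta}{2\theta-1}}\le1/K$, so (E.1) holds.

*Case (c).* Here $C_0=0$ works. If $\alpha\rho_k\le D$, then the bound on $\beta$ and $1/\theta\ge2$ give

$$6\beta g_k\le\frac{D^2}{4\alpha}\Big(\frac{\alpha\rho_k}D\Big)^{1/\theta}\le\frac\alpha4\rho_k^2.$$

If $\alpha\rho_k>D$, then Fact A.2 gives $g_k\le D\rho_k+\frac L2D^2\le\frac{13}{12}\alpha\rho_k^2$. Since $\beta\le\frac1{28}$, we get $6\beta g_k\le\frac{13}{56}\alpha\rho_k^2\le\frac\alpha4\rho_k^2$. This proves the claim.

Insert (E.1) into Proposition 3.2, sum over $k=0,\dots,K$, and use (3.2):

$$\sum_{k=0}^K\Big(\frac\alpha8\rho_k^2+\frac{r\beta}3s_k^2\Big)\le M:=\Phi_0-f_*+2C_0.$$

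The point $x^1$ does not depend on $\beta$, so $M$ depends on neither $\beta$ nor $K$. Some summand with $k\in\{1,\dots,K\}$ is at most $M/K$. For this $k$,

$$\rho_k\le\sqrt{\frac{8M}{\alpha K}},\qquad s_k\le\sqrt{\frac{3M}{r\beta K}}.$$

By Proposition 3.3, both stationarity measures at $(x^{k+1},y^{k+1})$ are at most

$$\frac rL\rho_k+\frac{3r}2s_k\le\frac C{\sqrt{\beta K}},\qquad C:=\frac rL\sqrt{\frac{8M}\alpha}+\frac32\sqrt{3rM}.\qquad∎$$

**Details for Remark 3.6.** The KŁ property with $\theta=0$ means that $R(x,y)\ge\mu$ whenever $f(x)>F(x,y)$. Then either $g_k=0$ or $\rho_k\ge\mu$, so Fact A.2 gives $g_k\le\big(\frac D\mu+\frac{LD^2}{2\mu^2}\big)\rho_k^2$. Thus (E.1) holds with $C_0=0$ for a sufficiently small fixed $\beta$, and the rate is $\mathcal O(K^{-1/2})$.

Optimization stationarity of $z^{k+1}$ is measured by $\|z^{k+1}-v^{k+1}\|$. By (A.4) and $\phi_{k+1}(v^{k+1})\le\psi_{k+1}(v^{k+1})\le\psi_{k+1}(u^{k+1})$, we have $\frac\sigma2\|v^{k+1}-u^{k+1}\|^2\le g_k$. At the index chosen above, (E.1) gives $g_k=\mathcal O(1/(\beta K))$. Therefore

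$$\|z^{k+1}-v^{k+1}\|\le s_k+\frac{\rho_k}L+\sqrt{\frac{2g_k}\sigma}=\mathcal O\big((\beta K)^{-1/2}\big).$$
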